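# Exact Worst-Case Deviations of U-Statistics via One-Dimensional Gaussian Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how likely a U-statistic can be to exceed its mean by $t$ standard deviations, when the kernel, the data dimension and the degree of degeneracy are unknown and may change with the sample size. Under a kurtosis condition, this becomes a question about polynomials of degree $d$ in arbitrarily many Gaussian variables. We prove that for every $d$ and every $t\ge0$, the worst polynomial depends on a single variable. At $t=0$ we obtain a closed form for every degree: the least probability of exceeding the mean is a normal tail at a Hermite zero. It decays as $e^{-(1+o(1))d}$, whereas hypercontractivity gives $e^{-2d}/4$. For large $t$ we find the exact asymptotics, including the constant. For $d=2$, the centered chi-square is the worst case if and only if $t\ge\sqrt2+\sqrt3$. The results give asymptotically sharp error bounds, and the exact worst-case coverage of a confidence interval that needs no variance estimate.

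**Keywords:** U-statistics, kernel discrepancies, Gaussian polynomials, localization

## 1 Introduction

Let $X_1,\ldots,X_n$ be independent and identically distributed, and let $H$ be a symmetric, square-integrable function of $r\le n$ arguments. The U-statistic
$$
U_n=\binom nr^{-1}\sum_{|I|=r}H(X_I)
$$
is unbiased for $\theta=\mathbb EH$. With $\sigma^2=\operatorname{Var}(U_n)>0$, the quantity of interest is
$$
P(U_n-\theta>t\sigma),\qquad t\ge0. \tag{1}
$$
Many estimators in machine learning have this form, including those of the maximum mean discrepancy (MMD) [1], the Hilbert–Schmidt independence criterion [2], the kernel Stein discrepancy [3] and the ranking risk [4]. Bounds on (1) determine their error bars, their test thresholds and their power guarantees.

The normal approximation to (1) fails near degeneracy, and in high dimensions it can fail for non-degenerate statistics too [5]. The correct approximation is a Gaussian polynomial with unknown coefficients in an unbounded number of variables. Huang et al. [5] establish this for order two, note that the distribution has no closed form, and use Markov's inequality for their upper bound. Another approach restores normality by discarding half of the terms, at a cost in power [6]. To our knowledge, the best bound on (1) that is free of the unknown coefficients has not been determined for any order above one.

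In this paper, we determine that bound for every order. We first reduce the Gaussian problem to one variable, with no loss. We then solve the reduced problem at the mean and in the far tail, and find exactly when the chi-square is extremal in degree two. Finally, we transfer the bound to U-statistics, show that it is attained in the limit, and apply it to confidence intervals. The appendix contains the proofs.

## 2 Background

This section fixes notation and reviews the known bounds. We write $Z$ for a standard normal variable, with density $\varphi$ and tail $\bar\Phi$, and $\mathbf Z$ for a standard normal vector in $\mathbb R^N$. The monic Hermite polynomials are $He_k$, the orthonormal ones are $h_k=He_k/\sqrt{k!}$, and $\xi_k$ is the largest zero of $He_k$.

### Hoeffding Decomposition

Every U-statistic has an orthogonal decomposition [7]
$$
U_n-\theta=\sum_{k=1}^r\sum_{|I|=k}g_k(X_I),
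$$
where $g_k$ is symmetric and has mean zero in each argument separately. For $1\le d\le r$, put
$$
\kappa=\max_{k\le d}\frac{\mathbb Eg_k^4}{(\mathbb Eg_k^2)^2},\qquad
\eta=\frac1{\sigma^2}\sum_{k>d}\binom nk\mathbb Eg_k^2,
$$
with $0/0=1$. Thus $\kappa$ is a kurtosis, and $\eta$ is the share of the variance above order $d$. The choice $d=r$ always gives $\eta=0$.

### Bounds for Gaussian Polynomials

Let $p(\mathbf Z)$ have degree at most $d$, mean zero and variance one. Cantelli's inequality gives $P(p>t)\le1/(1+t^2)$. Hypercontractivity [8, Theorems 9.23 and 9.24] gives
$$
P(|p|\ge t)\le\exp\Big(-\frac d{2e}t^{2/d}\Big)\ \text{ for }t\ge(2e)^{d/2},\qquad P(p>0)\ge\tfrac14e^{-2d}. \tag{2}
$$
Latała [9] gives two-sided estimates for Gaussian chaoses, up to degree-dependent constants in the exponent. For a homogeneous chaos, Major [10] identifies the best exponent. With $y=(d!\,t^2)^{1/(2d)}$, he proves an upper bound $Ce^{-y^2/2}$ and gives an example with tail at least $C'e^{-y^2/2}/(1+y)$. These differ by an unbounded factor.

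### Difference from Null Distribution Bounds

Sharper comparisons are known for quadratic forms with no linear term, which are the null limits of kernel tests. Székely and Bakirov [11] find the extremal tails of nonnegative forms with a given mean. Hallman [12] treats a given variance, beyond a threshold whose location is left as a conjecture. Shen, Panda and Vogelstein [13] show that $\chi_1^2-1$ dominates $\sum_jw_j(Z_j^2-1)$ sufficiently far in the upper tail, for given weights $w_j\ge0$ with $\sum_jw_j^2=1$.

Away from the null, terms of several degrees appear together and are dependent, so these comparisons do not apply. The methods also rely on diagonalization, which is unavailable above degree two.

## 3 Main Results

### 3.1 Reduction to One Dimension

**Definition 1.** For $d\ge1$ and $t\ge0$, let
$$
V_d(t)=\max_{c_1^2+\cdots+c_d^2=1}P\Big(\sum_{k=1}^dc_kh_k(Z)>t\Big).
$$

The maximum exists because a nonconstant polynomial of $Z$ has no atoms, so the probability is continuous in $c$.

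**Theorem 1.** *For every $N\ge1$, every $t\ge0$, and every polynomial $p$ of degree at most $d$ with $\mathbb Ep(\mathbf Z)=0$ and $\mathbb Ep(\mathbf Z)^2=1$,*
$$
P(p(\mathbf Z)>t)\le V_d(t).
$$
*Equality holds for a polynomial in one coordinate.*

The worst case over all dimensions is therefore a maximization over $d-1$ real parameters.

The proof combines Cantelli's shift with a Gaussian form of the Lovász–Simonovits localization lemma [14]. Classical localization was applied to polynomials by Carbery and Wright [15]. It produces one-dimensional log-concave measures, which need not be Gaussian. The idea of staying within the Gaussian family, while moving only in directions that preserve a constraint, comes from stochastic localization [16, 17]. The appendix gives a short deterministic proof of the version we need.

### 3.2 Probability of Exceeding the Mean

**Theorem 2.** *Let $m=\lfloor d/2\rfloor+1$ and*
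$$
\pi_d=\begin{cases}\bar\Phi(\xi_m),&d\text{ odd},\\ 2\bar\Phi(\xi_m),&d\text{ even}.\end{cases}
$$
*Then $V_d(0)=1-\pi_d$. Consequently, every nonconstant polynomial of degree at most $d$, in any number of Gaussian variables, satisfies*
$$
\pi_d\le P(p>\mathbb Ep)\le1-\pi_d.
$$
*The lower bound is attained by $He_m(z)^2/(z-\xi_m)$ for odd $d$, and by $He_m(z)^2/(z^2-\xi_m^2)$ for even $d$.*

Since $\xi_m\sim2\sqrt m$ [18], we have $\pi_d=e^{-(1+o(1))d}$. The true exponent is thus half of the one in (2).

### 3.3 Tail Probabilities

Let $K_d(z)=\sum_{k=1}^dh_k(z)^2$.

**Theorem 3.** *Fix $d\ge1$.*

1. *For every $t\ge0$, $V_d(t)\le P(K_d(Z)>t^2)$.*
2. *If $d$ is odd, then $V_d(t)=\frac12P(K_d(Z)>t^2)$ for all sufficiently large $t$.*
3. *If $d$ is even, then $V_d(t)/P(h_d(Z)>t)\to1$ as $t\to\infty$.*

*In particular, with $y=(d!\,t^2)^{1/(2d)}$,*
$$
\lim_{t\to\infty}\frac{V_d(t)}{\bar\Phi(y)}=
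\begin{cases}2e^{-(d-1)/2},&d\text{ even},\\ e^{-(d-2)/2},&d\ge3\text{ odd}.\end{cases}
$$

By Theorem 1 and part 1, the single variable $\sqrt{K_d(Z)}$ stochastically dominates every standardized Gaussian polynomial of degree at most $d$. The limit closes the gap between Major's two bounds, and it covers non-homogeneous polynomials as well.

In degree two, the point at which the Hermite polynomial becomes extremal can be located exactly.

**Theorem 4.** *For $t\ge1$,*
$$
V_2(t)=\sup_{\delta\ge0}P\Big((Z+\delta)^2>1+\delta^2+t\sqrt{2+4\delta^2}\Big).
$$
*Moreover, for $t\ge0$, the equality $V_2(t)=P(\chi_1^2-1>\sqrt2\,t)$ holds if and only if $t\ge\sqrt2+\sqrt3$.*

The standardized chi-square quantile is therefore valid for every quadratic polynomial, including noncentral and indefinite ones, at all levels up to $P(\chi_1^2>3+\sqrt6)\approx0.0196$.

### 3.4 Sharp Bounds for U-Statistics

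**Theorem 5.** *There is a constant $C_d$, depending only on $d$, such that every U-statistic of order $r\ge d$ and every $t\ge0$ satisfy*
$$
P(U_n-\theta>t\sigma)\le V_d(t)+C_d\Big\{(\kappa/n)^{1/(6d+2)}+\eta^{1/(2d+1)}\Big\}.
$$
*The same bound holds for $P(U_n-\theta<-t\sigma)$. For each $t\ge0$, there is a sequence of U-statistics of order $d$, with $\kappa=1$ and $\eta=0$, such that $P(U_n-\theta>t\sigma)\to V_d(t)$.*

The data dimension and the spectrum of the kernel play no further role. The remainder comes from the standard invariance argument [19, 5], and the new content is the optimal leading term. For $d=2$, the family in Theorem 4 already arises from the linear kernel $H(x,x')=xx'$ with $X_i\sim N(\delta/\sqrt n,1)$.

Using Theorem 5 at $t>0$ requires $\sigma$ or an upper bound on it. At $t=0$ neither is needed. The HulC interval of Kuchibhotla, Balakrishnan and Wasserman [20] is the range of an estimator over independent batches. Its coverage depends only on the chances of overshooting and undershooting, which Theorems 2 and 5 control.

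**Corollary 1.** *Fix $d$ and $B\ge2$, and compute $U_n^{(1)},\ldots,U_n^{(B)}$ on independent batches of size $n$. Allow the kernel and the distribution to depend on $n$, with $\kappa=o(n)$ and $\eta\to0$. Then*
$$
\liminf_{n\to\infty}P\Big(\min_bU_n^{(b)}\le\theta\le\max_bU_n^{(b)}\Big)\ge1-\pi_d^B-(1-\pi_d)^B,
$$
*and equality holds for some such sequence.*

## 4 Numerical Illustration

The values below are evaluated from the formulas above. They involve no simulation and are not used in any proof.

Table 1 compares Theorem 2 with (2). Its last column is the smallest $B$ for which Corollary 1 gives 95% coverage. At order three, the bound in (2) would call for several thousand batches.

**Table 1.** Least probability of exceeding the mean.

| $d$ | Exact value $\pi_d$ | Bound $e^{-2d}/4$ | Batches |
|---|---|---|---|
| 2 | 0.3173 | $4.6\times10^{-3}$ | 8 |
| 3 | 0.1587 | $6.2\times10^{-4}$ | 18 |
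| 4 | 0.0833 | $8.4\times10^{-5}$ | 35 |
| 5 | 0.0416 | $1.1\times10^{-5}$ | 71 |

Table 2 lists one-sided critical values in degree two. The Bernstein column is $\sqrt{2x}+\sqrt2\,x$ with $x=\log(1/\alpha)$, which is what [21] gives from the variance alone. The entry 2.04 comes from a numerical maximization over $\delta$.

**Table 2.** Critical values in standard deviations.

| Level $\alpha$ | Normal (not valid) | Theorem 4 | Cantelli | Bernstein |
|---|---|---|---|---|
| 0.05 | 1.64 | 2.04 | 4.36 | 6.68 |
| 0.01 | 2.33 | 3.98 | 9.95 | 9.55 |
| 0.001 | 3.09 | 6.95 | 31.61 | 13.49 |

## 5 Conclusion

We have shown that, given the mean and the variance, extra variables never increase the worst one-sided deviation probability of a Gaussian polynomial. This determines the best asymptotic error bound for U-statistics of every fixed order, uniformly over dimension and degeneracy, under a kurtosis condition.

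Some questions remain. For $d\ge3$ and intermediate $t$, we have a finite-dimensional formula for $V_d(t)$ but no closed form. We also do not claim that the two-sided bound $2V_d(t)$, or the remainder in Theorem 5, is optimal.

---

# APPENDIX

## A1 Technical Prerequisite

Two published inequalities are used, both only for Theorem 5.

**Theorem A1** ([15]). *There is an absolute constant $C$ such that every polynomial $f$ of degree at most $d$ with $\mathbb Ef(\mathbf Z)^2=1$ satisfies $P(|f(\mathbf Z)|\le\epsilon)\le Cd\,\epsilon^{1/d}$ for all $\epsilon>0$.*

**Theorem A2** ([22]). *Martingale differences $\Delta_j$ in $L^4$ satisfy $\|\sum_j\Delta_j\|_4^2\le3\sum_j\|\Delta_j\|_4^2$.*

The next lemma is the Gaussian localization used for Theorem 1.

**Lemma A3.** *Let $f,g:\mathbb R^N\to\mathbb R$ be continuous with polynomial growth, and suppose $\mathbb Ef(\mathbf Z)>0$ and $\mathbb Eg(\mathbf Z)>0$. Then there are $a,b\in\mathbb R^N$ such that $\mathbb Ef(a+bZ)>0$ and $\mathbb Eg(a+bZ)>0$.*

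*Proof.* Choose an integer $M\ge1$ with $|f(x)|+|g(x)|=o(|x|^{2M})$ at infinity. Set $f_\epsilon=f-\epsilon|x|^{2M}$ and $g_\epsilon=g-\epsilon|x|^{2M}$. For $a\in\mathbb R^N$ and $0\preceq\Sigma\preceq I$, define
$$
J(a,\Sigma)=\min\big\{\mathbb Ef_\epsilon(a+\Sigma^{1/2}\mathbf Z),\ \mathbb Eg_\epsilon(a+\Sigma^{1/2}\mathbf Z)\big\}-\epsilon\operatorname{tr}\Sigma.
$$
Fix $\epsilon>0$ small enough that $J(0,I)>0$. The function $J$ is continuous by dominated convergence. Since $f_\epsilon\le C-\epsilon|x|^{2M}/2$, Jensen's inequality gives $J\le C-\epsilon|a|^{2M}/2$. Hence $J$ attains a positive maximum at some $(a,\Sigma)$.

Suppose that $\Sigma$ has rank $k\ge2$. Write $\Sigma=AA^\top$ with $A\in\mathbb R^{N\times k}$, and let $X=a+AY$ with $Y\sim N(0,I_k)$. As $k\ge2$, there is a unit vector $e\in\mathbb R^k$ orthogonal to $\mathbb E[(f_\epsilon-g_\epsilon)(X)Y]$. Put $W=\langle e,Y\rangle$. After replacing $e$ by $-e$ if necessary,
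$$
s:=\mathbb E[f_\epsilon(X)W]=\mathbb E[g_\epsilon(X)W]\ge0.
$$

Let $v=Ae\ne0$ and $0<u\le1/2$. Changing the law of $W$ to $N(u,1-u^2)$ changes the law of $X$ to $N(a+uv,\Sigma-u^2vv^\top)$. The new covariance equals $A(I-u^2ee^\top)A^\top$, so it is admissible. The likelihood ratio of this change is
$$
L_u(w)=(1-u^2)^{-1/2}\exp\Big\{\frac{2uw-u^2w^2-u^2}{2(1-u^2)}\Big\}.
$$
For fixed $w$, we have $\log L_u(w)=uw-u^2w^2/2+O(u^3)$. Hence the coefficient of $u^2$ in $L_u(w)$ vanishes. Bounding the third derivative in $u$ gives
$$
|L_u(w)-1-uw|\le Cu^3(1+w^6)e^{|w|}.
$$
Both expectations in $J$ therefore change by $us+O(u^3)$, and
$$
J(a+uv,\Sigma-u^2vv^\top)=J(a,\Sigma)+us+\epsilon u^2|v|^2+O(u^3).
$$
This exceeds $J(a,\Sigma)$ for small $u$, a contradiction.

Thus $\Sigma=bb^\top$ for some $b$, possibly zero. Since $J(a,\Sigma)>0$, $f\ge f_\epsilon$ and $g\ge g_\epsilon$, the lemma follows. ∎

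## A2 Theorem Proofs

### Theorem 1 (reduction to one dimension)

*Proof.* Suppose $P(p>t)>V_d(t)$. Choose $t<s<t_1<t_2$ with $P(p>t_2)>V_d(t)$, and a continuous $\psi$ with $1_{(t_2,\infty)}\le\psi\le1_{(t_1,\infty)}$. Define
$$
f=\psi(p)-V_d(t),\qquad g=(t_1+1/s)^2-(1+s^2)(p+1/s)^2.
$$
Then $\mathbb Ef>0$, and $\mathbb Eg=(t_1+1/s)^2-(s+1/s)^2>0$.

Lemma A3 yields a univariate polynomial $q(z)=p(a+bz)$ of degree at most $d$ such that
$$
P(q(Z)>t_1)>V_d(t),\qquad(1+s^2)\,\mathbb E(q(Z)+1/s)^2<(t_1+1/s)^2.
$$
Let $\mu$ and $\nu$ be the mean and the standard deviation of $q(Z)$. By Cauchy–Schwarz,
$$
(\mu+1/s)+s\nu\le\sqrt{1+s^2}\,\sqrt{(\mu+1/s)^2+\nu^2}<t_1+1/s.
$$
Hence $\mu+t\nu<t_1$.

If $\nu=0$, then $P(q(Z)>t_1)=0$, a contradiction. Otherwise $(q-\mu)/\nu$ is admissible in Definition 1 and exceeds $t$ with probability greater than $V_d(t)$, again a contradiction. Equality is attained by a maximizer in Definition 1. ∎

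### Theorem 2 (probability of exceeding the mean)

*Proof.* The case $d=1$ is immediate, so let $m\ge2$. Each of the two displayed polynomials has degree $d$, and is $He_m$ times a polynomial of degree below $m$. It therefore has mean zero. The first is positive exactly when $z>\xi_m$, and the second exactly when $|z|>\xi_m$. So $\pi_d$ is attained.

By Theorem 1 and the symmetry $q\mapsto-q$, it remains to prove $P(q(Z)\ge0)\ge\pi_d$ for every nonzero univariate $q$ of degree at most $d$ with mean zero. We use the classical quadrature rules at the zeros of $P_\tau=He_m-\tau He_{m-1}$ [18], and integrate over $\tau\in\mathbb R$.

*The nodes.* Let $b_1,\ldots,b_{m-1}$ be the zeros of $He_{m-1}$. Since $He_m=zHe_{m-1}-He_{m-1}'$,
$$
R(z):=\frac{He_m(z)}{He_{m-1}(z)}=z-\sum_{i=1}^{m-1}\frac1{z-b_i}.
$$
Thus $R'>1$, and $R$ maps each of the $m$ intervals cut out by the $b_i$ onto $\mathbb R$. Its inverse branches $x_1(\tau)<\cdots<x_m(\tau)$ are the zeros of $P_\tau$. Using also $He_m'=mHe_{m-1}$, we get $R'=m-R(z-R)$. Hence
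$$
x_j'=\frac1{m+\tau^2-\tau x_j}\in(0,1). \tag{3}
$$

*The quadrature.* Let $\ell_j$ be the Lagrange polynomials of these nodes, and put $\lambda_j=\mathbb E\ell_j(Z)$. Let $Q$ have degree at most $2m-1$, with coefficient $c_Q$ of $z^{2m-1}$. Divide $Q=P_\tau Q_1+Q_2$, where $Q_1$ and $Q_2$ have degree below $m$. Orthogonality gives $\mathbb E[P_\tau Q_1]=-\tau c_Q(m-1)!$, so
$$
\sum_j\lambda_jQ(x_j)=\mathbb EQ_2(Z)=\mathbb EQ(Z)+\tau c_Q(m-1)!.
$$
Taking $Q=\ell_j^2$ shows that $\lambda_j>0$. Taking $Q=q$ shows that, whenever $\tau c_q\ge0$, some node satisfies $q(x_j(\tau))\ge0$.

Put $w_j(\tau)=\varphi(x_j(\tau))\,x_j'(\tau)$. Changing variables on each of the $m$ intervals gives
$$
P(q(Z)\ge0)=\int_{\mathbb R}\sum_j1\{q(x_j(\tau))\ge0\}\,w_j(\tau)\,d\tau\ \ge\int_{\{\tau c_q\ge0\}}\min_jw_j(\tau)\,d\tau. \tag{4}
$$

*The minimum.* By (3),
$$
(\log w_j)'=-x_jx_j'-x_j'(2\tau-x_j-\tau x_j')=-\tau\,x_j'(2-x_j').
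$$
For $\tau\ge0$, (3) gives $x_j'\le x_m'$. The function $u(2-u)$ increases on $(0,1)$, so $(\log w_m)'\le(\log w_j)'$. At $\tau=0$ we have $w_j=\varphi(x_j)/m$ and $|x_j|\le x_m=\xi_m$, so $w_m(0)\le w_j(0)$. Therefore $\min_jw_j=w_m$ on $[0,\infty)$, and
$$
\int_0^\infty\min_jw_j\,d\tau=\int_{\xi_m}^\infty\varphi(z)\,dz=\bar\Phi(\xi_m).
$$
Since $R$ is odd, the integral over $(-\infty,0]$ has the same value.

If $d=2m-1$, the last domain in (4) contains one of these half-lines. If $d=2m-2$, then $c_q=0$ and it contains both. In either case $P(q(Z)\ge0)\ge\pi_d$. ∎

### Theorem 3 (tail probabilities)

*Proof.* By Cauchy–Schwarz, every polynomial in Definition 1 satisfies $|q|\le\sqrt{K_d}$. This proves part 1.

For large $t$, we have $\{K_d>t^2\}=\{|z|>z_t\}$, where $z_t\to\infty$ and $h_d(z_t)\sim t$. The polynomial $t^{-1}\sum_kh_k(z_t)h_k(z)$ is admissible, equals $t$ at $z_t$, and increases on $[z_t,\infty)$. Hence
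$$
V_d(t)\ge\bar\Phi(z_t). \tag{5}
$$

Let $q_t=\sum_kc_kh_k$ be a maximizer. Since $2\bar\Phi(z_t+1)<\bar\Phi(z_t)$, there is a point with $z_t<|z|\le z_t+1$ and $q_t(z)>t$. At this point
$$
t<|c_d|\,|h_d(z)|+O(z_t^{d-1})=|c_d|\,t+o(t).
$$
Thus $|c_d|\to1$, and all other coefficients tend to zero.

*Odd degree.* After reflecting $z$ if necessary, $q_t\to h_d$ coefficientwise. Then $q_t$ is bounded above on $(-\infty,0]$, uniformly for large $t$. Hence $\{q_t>t\}\subseteq(z_t,\infty)$, and (5) is an equality. This proves part 2.

*Even degree.* If $c_d\to-1$ along a subsequence, then $q_t$ is uniformly bounded above along it, which contradicts (5). So $q_t\to h_d$. Let $w$ be the largest solution of $h_d(w)=t$. For large $t$, we have $P(h_d(Z)>t)=2\bar\Phi(w)$ and
$$
\{q_t>t\}=(-\infty,-w_-)\cup(w_+,\infty),\qquad w_\pm/w\to1.
$$

Put $\epsilon=\sqrt{1-c_d^2}$. As $z\to\infty$, $h_{d-1}/h_d=\sqrt d/z+O(z^{-3})$, and $h_k/h_d=O(z^{-2})$ for $k\le d-2$. Using $c_d\le1-\epsilon^2/2$ and $\log x\le x-1$,
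$$
\log\frac{h_d(w)}{h_d(w_\pm)}=\log\frac{q_t(\pm w_\pm)}{h_d(w_\pm)}\le-\frac{\epsilon^2}2\pm\frac{c_{d-1}\sqrt d}{w}+o(\epsilon/w).
$$
Let $\Delta_\pm=(w^2-w_\pm^2)/2$. By the mean value theorem in the variable $z^2/2$, the left side equals $(1+o(1))\,d\,\Delta_\pm/w^2$. With $u=\epsilon w/\sqrt d$ and $v=c_{d-1}w/\sqrt d$, this reads
$$
(1+o(1))\Delta_\pm\le-u^2/2\pm v+o(u),\qquad|v|\le u.
$$
Mills' ratio gives
$$
\frac{V_d(t)}{2\bar\Phi(w)}=(1+o(1))\,\frac{e^{\Delta_+}+e^{\Delta_-}}2.
$$
Every sequence $t\to\infty$ has a subsequence on which either $u\to\infty$ or $(u,v)$ converges. In the first case the ratio tends to zero. In the second, its upper limit is at most $e^{-u^2/2}\cosh v\le1$, evaluated at the limit point. The ratio is also at least one, because $h_d$ is admissible. This proves part 3.

Finally, $He_d(z)=z^d-\binom d2z^{d-2}+\cdots$, and for $d\ge2$ we have $d!K_d(z)=z^{2d}-d(d-2)z^{2d-2}+\cdots$. Hence $w^2=y^2+d-1+o(1)$ and $z_t^2=y^2+d-2+o(1)$. Mills' ratio gives the stated limits. ∎

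### Theorem 4 (degree two)

*Proof.* Consider $q=c_1h_1+c_2h_2$, with $c_1\ge0$ by reflection. If $c_2>0$, then $q(Z)$ is the standardization of $(Z+\delta)^2$ for some $\delta\ge0$. Write
$$
\zeta=\sqrt2\,t,\qquad\omega=\sqrt{1+2\delta^2},\qquad\rho=\sqrt{1+\delta^2+\zeta\omega}.
$$
Its tail probability is $T(\delta)=\bar\Phi(\rho-\delta)+\bar\Phi(\rho+\delta)$, which tends to $\bar\Phi(t)$ as $\delta\to\infty$.

Now let $c_2\le0$ and $t\ge1$. For $|z|\le1$, we have $q(z)^2\le K_2(z)=(1+z^4)/2\le1$. For $|z|>1$, we have $q(z)\le c_1z$. So $q(z)>t$ forces $z>t$, and the probability is at most $\bar\Phi(t)$. This proves the first claim.

For the second claim, note that $\rho^2+\delta^2=\omega(\omega+\zeta)$, and put $x=\rho\delta$. Differentiating in $\delta$ gives
$$
T'(\delta)=\{\varphi(\rho-\delta)+\varphi(\rho+\delta)\}(\tanh x-\rho'),\qquad\rho'=\frac{\delta(\omega+\zeta)}{\omega\rho}.
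$$
Thus, for $\delta>0$, the derivative $T'(\delta)$ has the sign of
$$
G=\frac{\rho^2\omega^2}{\rho^2+\delta^2}-x\coth x.
$$

As $\delta\to0$, with $s=1+\zeta\ge1$,
$$
G=-\frac{s^2-6s+3}{3s}\,\delta^2+O(\delta^4).
$$
If $t<\sqrt2+\sqrt3$, then $s<3+\sqrt6$ and the leading coefficient is positive. Hence $V_2(t)>T(0)=P(\chi_1^2-1>\sqrt2\,t)$.

Suppose instead that $t\ge\sqrt2+\sqrt3$, that is, $\zeta\ge2+\sqrt6$. We show that $T'\le0$ for all $\delta>0$.

*Case $\omega\ge3/2$.* We have $2\delta^2=\omega^2-1$ and $2\rho^2=(\omega+\zeta)^2+1-\zeta^2$. So $\rho'\ge1$ is equivalent to $(1+\zeta/\omega)^2\le\zeta^2-1$. This holds because $(1+2\zeta/3)^2\le\zeta^2-1$ for $\zeta\ge4$. Hence $\tanh x<\rho'$.

*Case $1<\omega\le3/2$.* From $\sinh x\le xe^{x^2/6}$,
$$
(x\coth x)^2=x^2+\frac{x^2}{\sinh^2x}\ge1+\frac23x^2.
$$
So $G\le0$ follows once the following quantity is nonnegative:
$$
\Big(1+\frac23x^2\Big)(\rho^2+\delta^2)^2-\rho^4\omega^4=\delta^4+\frac23x^2D.
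$$
Here $D=3+(\rho^2+\delta^2)^2-6\rho^2(1+\delta^2)$. In terms of $\omega$ and $\zeta$,
$$
D=\omega^2(\zeta^2-4\zeta-2)+(\omega-1)\Big\{\zeta\omega(3-\omega)-\tfrac12(\omega+1)(\omega^2+3)\Big\}.
$$
The first term is nonnegative since $\zeta\ge2+\sqrt6$. Inside the braces, the first product exceeds 8 and the second is below 7. Hence $D\ge0$.

Therefore $T$ is nonincreasing, and $V_2(t)=T(0)$. ∎

### Theorem 5 (U-statistics)

*Proof.* Rescale so that $\sigma=1$. We may assume $\kappa<\infty$ and $\eta\le1/2$, since the bound is otherwise trivial. Let
$$
S=\sum_{k\le d}\sum_{|I|=k}g_k(X_I).
$$
Then
$$
\tfrac14\le\mathbb ES^2\le1,\qquad\|g_k\|_4^2\le\sqrt\kappa\,\binom nk^{-1}\quad(k\le d). \tag{6}
$$
For $\epsilon>0$, choose a smooth $\psi$ with $1_{(t-\epsilon,\infty)}\le\psi\le1_{(t-2\epsilon,\infty)}$ and $|\psi'''|\le C\epsilon^{-3}$. Chebyshev's inequality for $U_n-\theta-S$ gives
$$
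P(U_n-\theta>t)\le\mathbb E\psi(S)+\eta/\epsilon^2. \tag{7}
$$

*Reduction to a finite space.* Take increasing finite $\sigma$-fields $\mathcal F_j$ such that $\mathbb E[g_k\mid\mathcal F_j^{\otimes k}]\to g_k$ in $L^2$ for all $k\le d$. These conditional expectations are symmetric and have mean zero in each argument. They satisfy (6) for large $j$, by Jensen's inequality and because $\mathbb ES^2\ge1/2$. It therefore suffices to bound $\mathbb E\psi(S)$ on a finite sample space, using only (6).

Let the vector $e(x)$ list an orthonormal basis of the mean-zero functions on that space. Then $g_k(x_1,\ldots,x_k)=T_k[e(x_1),\ldots,e(x_k)]$ for a symmetric multilinear form $T_k$.

*Replacement by Gaussians.* Replace the vectors $e(X_i)$, one at a time, by independent standard normal vectors $\mathbf Z_i$. Let $Y_1,\ldots,Y_n$ be the vectors at any stage. Second moments of the multilinear forms do not change. Every linear form $\ell$ satisfies
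$$
\mathbb E\ell(\mathbf Z_i)^4=3\{\mathbb E\ell(e(X_i))^2\}^2\le3\,\mathbb E\ell(e(X_i))^4.
$$
Applying this conditionally in each argument gives $\|T_k[Y_I]\|_4^4\le3^k\|g_k\|_4^4$.

For any family $\mathcal I$ of $k$-element sets,
$$
\Big\|\sum_{I\in\mathcal I}T_k[Y_I]\Big\|_4^2\le3^k\sum_{I\in\mathcal I}\|T_k[Y_I]\|_4^2.
$$
To see this, group the sets by their largest element, then by their second largest, and so on. Each grouping gives martingale differences, once the vectors at the indices already fixed are included in the filtration. Theorem A2 then applies $k$ times.

Let $D_i$ be the sum of all terms whose index set contains $i$. Since $\binom{n-1}{k-1}/\binom nk=k/n$, the bounds above and (6) give
$$
\|D_i\|_2^2\le\frac dn,\qquad\|D_i\|_4^2\le\frac{C_d\sqrt\kappa}{n},\qquad\mathbb E|D_i|^3\le\|D_i\|_2\|D_i\|_4^2\le\frac{C_d\sqrt\kappa}{n^{3/2}}.
$$
Given the other vectors, $D_i$ is linear in $Y_i$. Its first two conditional moments are therefore unchanged by the $i$th replacement. A third-order Taylor expansion of $\psi$, summed over $i$, yields
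$$
|\mathbb E\psi(S)-\mathbb E\psi(p)|\le C_d\,\epsilon^{-3}\sqrt{\kappa/n}.
$$
Here $p$ is a centered Gaussian polynomial of degree at most $d$, with variance in $[1/4,1]$.

*The upper bound.* Theorem 1 gives $P(p>t)\le V_d(t)$. Theorem A1, applied to $(p-t)/\|p-t\|_2$, gives $P(|p-t|\le2\epsilon)\le C_d\epsilon^{1/d}$. Together with (7),
$$
P(U_n-\theta>t)\le V_d(t)+C_d\epsilon^{1/d}+C_d\epsilon^{-3}\sqrt{\kappa/n}+\eta/\epsilon^2.
$$
Taking $\epsilon=\max\{(\kappa/n)^{d/(6d+2)},\ \eta^{d/(2d+1)}\}$ proves the bound. Replacing $H$ by $-H$ gives the lower tail.

*Sharpness.* Let $q=\sum_kc_kh_k$ attain $V_d(t)$. Take the $X_i$ uniform on $\{-1,1\}$, and let
$$
H(x_1,\ldots,x_d)=\sum_{k=1}^dc_k\binom nk^{1/2}\binom dk^{-1}e_k(x_1,\ldots,x_d),
$$
where $e_k$ is the $k$th elementary symmetric polynomial. Then
$$
U_n=\sum_{k=1}^dc_k\binom nk^{-1/2}e_k(X_1,\ldots,X_n),
$$
with $\theta=0$, $\sigma=1$, $\kappa=1$ and $\eta=0$.

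Put $E_k=k!\,n^{-k/2}e_k(X_1,\ldots,X_n)$. Since $X_i^2=1$,
$$
E_{k+1}=E_1E_k-k\,\frac{n-k+1}n\,E_{k-1}.
$$
In the limit this is the Hermite recurrence, and $E_1\to Z$ in distribution. Hence $(E_k)_{k\le d}\to(He_k(Z))_{k\le d}$ and $U_n\to q(Z)$ in distribution. The limit has no atoms, so $P(U_n>t)\to V_d(t)$. ∎

### Corollary 1 (coverage)

*Proof.* Let $a=P(U_n>\theta)$ and $b=P(U_n<\theta)$. The interval misses $\theta$ with probability $a^B+b^B$. We have $a+b\le1$, and Theorems 2 and 5 give $\max(a,b)\le1-\pi_d+o(1)$. Since $\pi_d\le1/2$ and $x^B$ is increasing and convex,
$$
a^B+b^B\le\pi_d^B+(1-\pi_d)^B+o(1).
$$
For the sequence constructed above with $t=0$, we have $a\to1-\pi_d$ and $b\to\pi_d$, which gives equality. ∎
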